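# WHETHER TO DISTILL UNDER CROSS-ENTROPY: THE GAIN CURVES OF LOGISTIC STUDENTS AND THE COST OF A SWEEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A distilled student is trained on a mixture of labels and teacher outputs, and its gain over supervised training is a function of the mixing weight $\lambda$. For linear students under squared loss this function is a parabola, but classifiers are usually trained with cross-entropy. We determine, up to constants, which gain curves then occur. The setting is binary logistic students with bounded features, i.i.d. data and a fixed $\ell_2$ penalty, scored by squared error.

We measure a curve by its Dirichlet energy in the log-odds of $\lambda$ plus its squared 2-variation. This quantity is bounded by a constant depending only on the penalty, for every distribution, teacher, dimension and sample size $n$. Conversely, every curve through the origin for which it is small enough is a uniform limit of gain curves in dimension four.

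Hence, for small $\varepsilon$ and large $n$, a sweep that sees only approximate test risks needs $\Theta(\varepsilon^{-2}\log n)$ fits to come within $\varepsilon$ of the best gain. Reading the training losses as well reduces this to $O(\log n+\varepsilon^{-1}\sqrt{\log n})$. If the penalty may be exponentially small, deciding whether any weight gives a substantial gain is NP-hard, even when the distribution is known.

## 1 INTRODUCTION

In knowledge distillation a student fits the targets $(1-\lambda)y+\lambda t$, where $y$ is the label and $t$ is the output of a teacher (Hinton et al., 2015). The teacher may read a modality that the student never sees (Gupta et al., 2016). Distillation can do harm, so one has to decide whether any $\lambda>0$ is worth using.

Anonymous (2026) analyzes this decision for squared loss and a student that is linear in its targets. There the gain is exactly $G(\lambda)=2\lambda A-\lambda^2D$. Two evaluations determine the curve, and the sign of its initial slope says whether to distill. For cross-entropy that work has only a local quadratic surrogate, and it leaves open whether the identity extends.

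We ask what takes the place of the parabola for a logistic student. Some restriction on the curve is plausible, because the optimal training loss is concave in $\lambda$ and its curvature limits how fast the fitted predictions move. However, that argument concerns the training inputs. In high dimension, predictions at new inputs can differ from fitted ones by a constant. It is also unclear whether the logistic model imposes further restrictions.

We show that the restriction carries over to new inputs, with no assumption on the distribution beyond bounded features. We also show that, up to constants, it is the only restriction.

The main results concern binary logistic students with an $\ell_2$ penalty, trained on i.i.d. data and scored by squared error.

1. For a fixed penalty, the closure of the set of gain curves lies between two balls of one explicit norm (Theorems 1 and 2). The upper bound extends to $K$-class softmax students whose penalty is at least a constant times $\sqrt K$ (Proposition 3).
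2. For a fixed penalty and large $n$, we find the order of the number of fits a validation sweep needs. We also give a sweep that saves quadratically in the accuracy by reading training losses (Theorems 3 and 5, Proposition 2).
3. When the penalty is part of the input and may be exponentially small, deciding whether to distill is NP-hard (Theorem 4).

## 2 RELATED WORK

**The mixing weight.** Menon et al. (2021) explain distillation through a bias–variance trade-off. Closed-form optimal weights are known when the predictions are affine in the weight and the risk is quadratic. This covers linear students (Anonymous, 2026), ridge self-distillation (Dang et al., 2026a), and mixtures of fitted regressors (Dang et al., 2026b). A logistic student refitted on mixed targets is not affine in the weight.

**Approximate solution paths.** Giesen et al. (2012) use concavity of the optimal value to approximate solution paths, with error measured in the training objective. Refinement of this kind goes back to sandwich algorithms (Rote, 1992). Shibagaki et al. (2015) and Ndiaye et al. (2019) certify validation error through the distance between parameter vectors. In our setting that route costs a factor of $n$ in the squared distance, which Theorem 1 removes.

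**Leave-one-out analysis.** Uniform stability (Bousquet & Elisseeff, 2002) bounds the difference between fitted and held-out predictions by a quantity that does not vanish at a fixed penalty. Sharper approximations rest on assumptions about the design (Rad & Maleki, 2020). Our Lemma 1 shows, for every bounded design, that held-out predictions are a Lipschitz function of fitted ones.

**Complicated paths and hardness.** Cross-validation curves can have several local minima (Stephenson et al., 2021). SVM and Lasso paths can have exponentially many pieces (Gärtner et al., 2012; Mairal & Yu, 2012). General bilevel programs can represent essentially arbitrary objectives (Bolte et al., 2024). A single path or parameter of a linear program can encode an NP-hard problem (Disser & Skutella, 2015; Sugishita & Carvalho, 2025). Theorem 4 carries that idea to label mixing and to the risk averaged over random training sets.

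Several of our tools are standard: the Bregman computation in Proposition 1, self-concordance of the logistic loss (Bach, 2010), maximum-entropy duality (Berger et al., 1996), and iterated tent maps (Telgarsky, 2016). To our knowledge, the two-sided description of population gain curves and its consequences for sweeps are new.

## 3 THE POSSIBLE GAIN CURVES

**Training data and student.** The sample $S$ consists of $n$ i.i.d. triples $(x_i,y_i,t_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$, $y_i\in\{0,1\}$ and $t_i\in[0,1]$. Their joint law is otherwise arbitrary, so the teacher may use any modality. Write
$$\sigma(u)=\frac1{1+e^{-u}},\qquad \ell(u,z)=\log(1+e^u)-zu,\qquad z_i^\lambda=(1-\lambda)y_i+\lambda t_i.$$
For a penalty $\rho>0$, the student $\theta_\lambda$ minimizes
$$J_\lambda(\theta)=\frac1n\Big\{\sum_{i=1}^n\ell(x_i^\top\theta,z_i^\lambda)+\frac\rho2\|\theta\|^2\Big\}$$
and predicts $f_\lambda(x)=\sigma(x^\top\theta_\lambda)$. The penalty is set against the *sum* of the losses, so a fixed $\rho$ is a weak penalty of order $1/n$ per sample.

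**Population risk and gain.** The risk is $\mathcal R(f)=\mathbb E(y_0-f(x_0))^2$ for an independent test pair. The realized gain and the gain are
$$G_S(\lambda)=\mathcal R(f_0)-\mathcal R(f_\lambda),\qquad G(\lambda)=\mathbb E\,G_S(\lambda),$$
where the expectation includes the training inputs. Below, $c$ and $C$ are positive absolute constants. The constant $C_\rho$ depends only on $\rho$ and is absolute for $\rho\ge1$. Their values may change between occurrences.

**The training optimum.** Let $V(\lambda)=J_\lambda(\theta_\lambda)$. For a concave function $U$, write its gap below a tangent as
$$B_U(\mu,\lambda)=U(\lambda)+U'(\lambda)(\mu-\lambda)-U(\mu).$$

**Proposition 1 (The path identity).** *The function $V$ is smooth and concave, with values in $[0,\log2]$. For all $\lambda,\mu\in[0,1]$,*
$$B_V(\mu,\lambda)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(f_\mu(x_i)\,\|\,f_\lambda(x_i)\big)+\frac\rho{2n}\|\theta_\mu-\theta_\lambda\|^2,\tag{1}$$
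*where $\mathrm{KL}$ is the divergence between Bernoulli laws.*

Fitted predictions can therefore move only where $V$ bends, and a bounded concave function cannot bend much.

**A norm for gain curves.** For $g$ continuous on $[0,1]$ and locally absolutely continuous on $(0,1)$, with $g(0)=0$, define
$$\|g\|^2=\int_0^1\lambda(1-\lambda)\,g'(\lambda)^2\,d\lambda+\sup_{0\le\lambda_0<\dots<\lambda_m\le1}\ \sum_{j=1}^m\big(g(\lambda_j)-g(\lambda_{j-1})\big)^2.\tag{2}$$
The first term equals $\int(dg/ds)^2ds$ in the log-odds $s=\log\frac\lambda{1-\lambda}$. The second limits the curve to $\|g\|^2/\varepsilon^2$ disjoint swings of size $\varepsilon$.

**Theorem 1 (Every gain curve has bounded norm).** *Fix $\rho>0$, and let $\bar V$ be the expected training optimum at sample size $n+1$. For every $n$, $d$ and distribution as above,*
$$\mathbb E\big(f_\mu(x_0)-f_\lambda(x_0)\big)^2\le C_\rho\big\{B_{\bar V}(\mu,\lambda)+(\mu-\lambda)^2\big\}.\tag{3}$$
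*Consequently $\|G\|\le C_\rho$ and $\mathbb E\int_0^1\lambda(1-\lambda)G_S'(\lambda)^2d\lambda\le C_\rho$.*

For the converse, recall that a logistic fit maximizes entropy subject to moment constraints. Rare inputs contribute almost no entropy, so they act as slack variables. We use them to shape the feasible set until the maximizer follows a prescribed path.

**Theorem 2 (Every curve of small norm occurs).** *There is an absolute $c>0$ with the following property. Let $\rho,\delta>0$, $g(0)=0$ and $\|g\|\le c$. There is a finitely supported distribution with $d=4$ such that $\sup_\lambda|G(\lambda)-g(\lambda)|\le\delta$ for all sufficiently large $n$. Its teacher equals the label with probability at least $1-\delta$.*

Appendix A proves both theorems. The norm is lower semicontinuous under uniform convergence, so they combine as follows.

**Corollary 1 (Characterization up to constants).** *For each $\rho>0$, take the uniform closure of all gain curves, over all $n$, $d$ and distributions. It contains the ball of radius $c$ in the norm (2) and is contained in the ball of radius $C_\rho$.*

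In particular, polynomials of a fixed degree cannot approximate all gain curves arbitrarily well. A nearly perfect teacher can hurt at each of $0.1,0.2,0.3,0.5,0.7,0.9$ and help at $0.4$.

## 4 THE FITS A DECISION NEEDS

A *search* knows $n$ and $\rho$. It queries weights, possibly adaptively and at random, and then returns a weight $\hat\lambda$. A query at $\lambda$ stands for one fit and one evaluation, and returns $G_S(\lambda)$ up to an adversarial error of at most $\xi>0$. The *regret* is $\max_\lambda G(\lambda)-\mathbb E\,G_S(\hat\lambda)$.

**A lower bound at a fixed penalty.** By Theorem 2, a peak of height $\varepsilon$ can hide in any log-odds window of width about $\varepsilon^2$. With $n$ samples, such windows can be placed throughout a range of length of order $\log n$.

**Theorem 3 (Hidden peaks).** *Let $\rho,\xi>0$, let $0<\varepsilon<c$, and let $n\ge n_0(\rho,\varepsilon,\xi)$. Suppose a search with at most $k$ queries has regret at most $\varepsilon$ on every distribution with $d=4$.*

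*(i) Then $k\ge c\,\varepsilon^{-2}\log n$.*

*(ii) If each query also returns $V(\lambda)$ up to an adversarial error $\xi$, the bound is $k\ge c/\varepsilon$.*

Part (i) covers any hyperparameter optimizer that reads only such validation scores. Section 5 shows that its order is attained.

**Hardness at a small penalty.** A criterion that inspects the data is not restricted to queries. The next result applies to every efficient criterion, even one that is given the distribution. In the construction, $\lambda$ runs through all truth assignments of a formula while the fitted coefficients evaluate it.

**Theorem 4 (Deciding whether to distill is NP-hard).** *The input is an explicitly listed distribution with rational entries, $n$ in unary, and a rational $\rho>0$ in binary. It is NP-hard to distinguish*
$$\max_\lambda G(\lambda)\ge\tfrac15\qquad\text{from}\qquad\max_\lambda G(\lambda)\le\tfrac1{100}.$$
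*The same holds for $G_S$ when the sample is also given.*

For a ridge student, the question about $G_S$ is settled by two linear solves at any penalty. Theorem 4 shows that no efficient criterion does the same under cross-entropy, unless $\mathrm P=\mathrm{NP}$.

The reduction uses an exponentially small $\rho$. A very small penalty is needed, since $G_S$ is $n/(2\rho)$-Lipschitz and a grid of $O(1+n/\rho)$ weights decides the question for $G_S$. The construction also shows that $C_\rho$ in Theorem 1 cannot be independent of $\rho$ (Remark 1).

## 5 A SWEEP GUIDED BY THE TRAINING LOSS

Let $0<\varepsilon\le1/2$ and $L=\lceil\log(n/\varepsilon)\rceil$.

**A fixed grid.** The norm (2) says that weights should be spaced evenly in log-odds.

**Proposition 2 (A universal grid).** *Let $\Lambda$ consist of $0$, $1$ and the points $\sigma(j\varepsilon^2)$ with $j\in\mathbb Z$ and $|j|\varepsilon^2\le L+1$. For every distribution,*
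$$\mathbb E\Big[\max_{[0,1]}G_S-\max_\Lambda G_S\Big]\le C_\rho\,\varepsilon.$$

Rescaling $\varepsilon$ gives a search that matches Theorem 3(i), for fixed $\rho$ and $\xi\le\varepsilon/4$.

**Refining where the training loss bends.** Every fit also reports $V(\lambda)$. For an interval $I=[a,b]$ of length $h=b-a$, define
$$\Gamma(I)=V(a)+V(b)-V(a-h)-V(b+h)+h^2.$$
For the intervals used below, all four arguments lie in $(0,1)$.

> **Algorithm 1: Choosing the weights to validate**
>
> **Input:** the training sample and an accuracy $\varepsilon$.
>
> 1. Start with the intervals $[\sigma(j/2),\sigma((j+1)/2)]$ for $-2L\le j<2L$.
> 2. While some interval has $\Gamma(I)>\varepsilon^2$, split it at its midpoint in log-odds.
> 3. Return the set $\Lambda(S)$ of all endpoints, together with $0$ and $1$.

**Theorem 5 (A shorter sweep).** *Let $n\ge\varepsilon^{-3}$. Algorithm 1 makes at most $C(\log n+\varepsilon^{-1}\sqrt{\log n})$ fits. For every distribution,*
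$$\mathbb E\max_{\lambda\in\Lambda(S)}G_S(\lambda)\ \ge\ \max_\lambda G(\lambda)-C_\rho\,\varepsilon.$$

The list is built from the sample on which the student trains, and the guarantee accounts for that reuse. Validation labels are still needed to choose within the list. The dependence on $\varepsilon$ agrees with the lower bound in Theorem 3(ii).

## 6 CONCLUSION

For binary logistic students at a fixed penalty, the two-parameter family of parabolas is replaced by an infinite-dimensional ball. Its norm comes from the concavity of the training optimum and does not involve the dimension or the sample size. That norm determines the worst-case cost of a validation sweep and shows how training losses reduce it. When the penalty can be exponentially small, the decision to distill is NP-hard.

**Limitations and future work.** The two radii in Corollary 1 do not match, and our $C_\rho$ grows very fast as $\rho\to0$. The lower bounds are worst-case and use rare inputs of high leverage, so typical curves may be much simpler. We do not treat a student temperature, nonconvex students, or test risk measured by accuracy or unclipped log loss. For softmax students we prove only the analogue of Theorem 1.

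## A PROOFS

Auxiliary notation is local to each subsection.

### A.1 Proposition 1

The objective is affine in $\lambda$, so its minimum $V$ is concave. Also $0\le V\le J_\lambda(0)=\log2$. Strong convexity and the implicit function theorem make $\theta_\lambda$ smooth, with $\|d\theta_\lambda/d\lambda\|\le n/\rho$. By the envelope theorem, $V'(\lambda)=n^{-1}\sum_i(y_i-t_i)x_i^\top\theta_\lambda$. Therefore
$$B_V(\mu,\lambda)=J_\mu(\theta_\lambda)-J_\mu(\theta_\mu).$$
Since $\nabla J_\mu(\theta_\mu)=0$, this is a Bregman divergence of $J_\mu$. The Bregman divergence of $\log(1+e^u)$ is the Bernoulli KL divergence, which gives (1). ∎

The bound on $d\theta_\lambda/d\lambda$ also gives $|V''|\le n/\rho$ and $|G_S'|\le n/(2\rho)$. For any nonnegative $U\in C^2[0,1]$, integration by parts gives
$$\int_0^1\lambda(1-\lambda)\big(-U''(\lambda)\big)\,d\lambda=2\int_0^1U-U(0)-U(1)\le2\sup U.\tag{4}$$

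### A.2 Theorem 1

Fix $x_1,\dots,x_N$ in the unit ball. For *any* $p\in(0,1)^N$ and $z\in[0,1]^N$, put $u_l=\sigma^{-1}(p_l)$ and $w_l=p_l(1-p_l)$. Define $\Delta_i\in\mathbb R^d$, with $\Delta_{il}=x_l^\top\Delta_i$, by
$$\rho\Delta_i+\sum_{l\ne i}\{\sigma(u_l+\Delta_{il})-p_l\}x_l=(p_i-z_i)x_i.\tag{5}$$
This is the stationarity condition of a strongly convex function, so the solution is unique and smooth in $(p,z)$. Pairing (5) with $\Delta_i$ gives $\|\Delta_i\|\le1/\rho$. Set $q_i=\sigma(u_i+\Delta_{ii})$.

Suppose $p$ is the vector of fitted probabilities for the targets $z$. Subtracting stationarity conditions shows that $\Delta_i$ is the change in the coefficients when sample $i$ is deleted. Then $q_i$ is the leave-one-out prediction.

**Lemma 1 (Held-out predictions are Lipschitz in fitted ones).** *For any $(p,z)$ and $(p',z')$, with images $q$ and $q'$,*
$$\sum_i(q_i'-q_i)^2\le C_\rho\sum_i\big\{\mathrm{KL}(p_i'\|p_i)+(z_i'-z_i)^2\big\}.$$

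*Proof.* We use two facts. First, if $H=\rho I+\sum_la_lx_lx_l^\top$ with $a_l\ge0$, and $\|x\|\le1$, then
$$\sum_la_l(x_l^\top H^{-1}x)^2=x^\top H^{-1}(H-\rho I)H^{-1}x\le\frac1{4\rho}.\tag{6}$$
Second, $\log\sigma'$ is 1-Lipschitz. With $\kappa=e^{1/(2\rho)}$, $w=\sigma'(u)$, $\tilde w=\sigma'(u+a)$ and $|a|\le1/\rho$, this gives
$$\tilde w\le\kappa^2w,\qquad|\tilde w-w|\le\kappa|a|\sqrt{w\tilde w}.\tag{7}$$

*Step 1: the total effect of all deletions on one prediction.* We claim that
$$\max_j\sum_iw_i\Delta_{ij}^2\le C_\rho.\tag{8}$$
Let $r_i=q_i-z_i\in[-1,1]$. For $\tau\in[0,1]$, let $\Delta_i(\tau)$ solve
$$\rho\Delta_i(\tau)+\sum_{l=1}^N\{\sigma(u_l+\Delta_{il}(\tau))-p_l\}x_l=\tau r_ix_i.$$
Then $\Delta_i(0)=0$, $\Delta_i(1)=\Delta_i$ and $\|\Delta_i(\tau)\|\le1/\rho$.

Write $\tilde w_{il}=\sigma'(u_l+\Delta_{il}(\tau))$, $v_i=d\Delta_i/d\tau$ and $v_{il}=x_l^\top v_i$. Differentiation gives $(\rho I+\sum_l\tilde w_{il}x_lx_l^\top)v_i=r_ix_i$. Hence $\sum_l\tilde w_{il}v_{il}^2\le1/(4\rho)$ by (6).

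Now let $H=\rho I+\sum_lw_lx_lx_l^\top$, which does not depend on $i$, and let $k_{jl}=x_j^\top H^{-1}x_l$. The same equation reads
$$v_{ij}=r_ik_{ji}+\sum_lk_{jl}(w_l-\tilde w_{il})v_{il}.$$
By (7) and Cauchy–Schwarz, the square of the last sum is at most $\frac{\kappa^2}{4\rho}\sum_lw_lk_{jl}^2\Delta_{il}(\tau)^2$.

Put $Q(\tau)=\max_j(\sum_iw_i\Delta_{ij}(\tau)^2)^{1/2}$. Take the $w$-weighted norm over $i$ and apply (6) to both terms:
$$\Big(\sum_iw_iv_{ij}^2\Big)^{1/2}\le\frac1{2\sqrt\rho}+\frac\kappa{4\rho}Q(\tau).$$
By Minkowski's inequality, $Q(\tau)$ is at most the integral of the right side over $[0,\tau]$. Grönwall's inequality gives $Q(1)\le e^{\kappa/(4\rho)}/(2\sqrt\rho)$, which is (8).

*Step 2: moving from $(p,z)$ to $(p',z')$.* Write $p_l=\sin^2\phi_l$ with $\phi_l\in(0,\pi/2)$. Move each $\phi_l$ and $z_l$ linearly in unit time, and let dots denote time derivatives. Then
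$$w_l\dot u_l^2=4(\phi_l'-\phi_l)^2\le\pi^2\,\mathrm{KL}(p_l'\|p_l).\tag{9}$$
Indeed, an arc is at most $\pi/2$ times its chord. The squared chord is the squared Hellinger distance, which is at most the KL divergence.

Let $\tilde w_{il}=\sigma'(u_l+\Delta_{il})$ and $H_i=\rho I+\sum_{l\ne i}\tilde w_{il}x_lx_l^\top$. Differentiating (5),
$$\dot\Delta_{ii}=(x_i^\top H_i^{-1}x_i)(w_i\dot u_i-\dot z_i)-\sum_{l\ne i}(x_i^\top H_i^{-1}x_l)(\tilde w_{il}-w_l)\dot u_l.$$
By (6), (7) and Cauchy–Schwarz, the square of the sum is at most $C_\rho\sum_l\Delta_{il}^2w_l\dot u_l^2$. Also $\dot q_i=\tilde w_{ii}(\dot u_i+\dot\Delta_{ii})$ and $\tilde w_{ii}^2\le\kappa^2w_i$. Thus
$$\dot q_i^2\le C_\rho\Big\{w_i\dot u_i^2+\dot z_i^2+w_i\sum_l\Delta_{il}^2\,w_l\dot u_l^2\Big\}.$$
Sum over $i$ and use (8), which holds at every point of the path. This gives $\sum_i\dot q_i^2\le C_\rho\sum_l(w_l\dot u_l^2+\dot z_l^2)$. Integrating and using (9) proves the lemma. ∎

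*Proof of Theorem 1.* Draw $N=n+1$ samples and apply Lemma 1 to the fits at $\lambda$ and $\mu$. By exchangeability, the expectation of $N^{-1}\sum_i(q_i'-q_i)^2$ is the left side of (3). Proposition 1 bounds the average KL divergence by $B_V(\mu,\lambda)$. This proves (3).

Squared error is 2-Lipschitz in a prediction in $[0,1]$. Put $U=4C_\rho\{\bar V+\lambda(1-\lambda)\}$, with the constant of (3). This function is concave and $C^2$, with values in $[0,B]$ for $B=4C_\rho$. We have
$$(G(\mu)-G(\lambda))^2\le\mathbb E(G_S(\mu)-G_S(\lambda))^2\le B_U(\mu,\lambda).$$
Letting $\mu\to\lambda$ gives $G'(\lambda)^2\le\mathbb E\,G_S'(\lambda)^2\le-U''(\lambda)/2$. So (4) bounds both energies by $B$.

For $\mu<\lambda\le1/2$, concavity gives $U'(\lambda)\ge-2B$, and therefore
$$B_U(\mu,\lambda)\le U(\lambda)-U(\mu)+2B(\lambda-\mu).$$
Over a partition of $[0,1/2]$ these bounds telescope to at most $2B$. The interval $[1/2,1]$ is symmetric. Inserting the point $1/2$ into a partition costs a factor of at most two. Hence $\|G\|^2\le9B$. ∎

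### A.3 Theorem 2

Say that $U$ *dominates* $g$ if $U$ is nonnegative, continuous and concave on $[0,1]$, is $C^1$ on $(0,1)$, and satisfies
$$(g(\mu)-g(\lambda))^2\le B_U(\mu,\lambda)\qquad(0<\lambda<1,\ 0\le\mu\le1).$$

**Lemma 2 (From the norm to a concave function).** *Every $g$ of finite norm is dominated by some $U\le C\|g\|^2$. If $g'$ vanishes outside $[\tau_0,1-\tau_0]$, this $U$ is $C\|g\|^2/\tau_0$-Lipschitz.*

*Proof.* Let $\gamma=g\circ\sigma$. Let $M(s)$ be the supremum of the averages of $|\gamma'|$ over intervals of length at most 2 that contain $s$. The Hardy–Littlewood maximal inequality gives $\int M^2\le C\int\gamma'^2$.

Let $\omega(s)$ be the second term of (2) restricted to partitions of $[0,\sigma(s)]$. Extending a partition shows that $(\gamma(b)-\gamma(a))^2\le|\omega(b)-\omega(a)|$. The triangle inequality gives $|\sqrt{\omega(b)}-\sqrt{\omega(a)}|\le\int_a^b|\gamma'|$ for $a<b$, so $\omega$ is continuous.

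The measure $\nu=12M^2ds+4\,d\omega$ is thus atomless, with mass at most $C\|g\|^2$. We claim that for $a,b$ in either order,
$$(\gamma(b)-\gamma(a))^2\le\int_{s\text{ between }a\text{ and }b}(1-e^{-|b-s|})\,\nu(ds).\tag{10}$$

If $|b-a|\le2$, then $M\ge|\gamma(b)-\gamma(a)|/|b-a|$ on the interval. Since $1-e^{-x}\ge x/3$ on $[0,2]$, the measure $6M^2ds$ already suffices.

Otherwise split at the point $b'$ between $a$ and $b$ with $|b-b'|=1$, at the cost of a factor of two. Use the first case between $b'$ and $b$. Use $\omega$ between $a$ and $b'$, where the integrand is at least $1/2$. This proves (10).

Transport $\nu$ to $(0,1)$ by $\sigma$ and set
$$U(\lambda)=\int\min\Big\{\frac\lambda\tau,\frac{1-\lambda}{1-\tau}\Big\}\,\nu(d\tau).$$
This function is continuous, concave, $C^1$ on $(0,1)$, and bounded by the mass of $\nu$. Its tangent gap is
$$B_U(\mu,\lambda)=\int_{\tau\text{ between }\lambda\text{ and }\mu}\frac{|\mu-\tau|}{\tau(1-\tau)}\,\nu(d\tau).$$
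For $\mu=\sigma(b)$ and $\tau=\sigma(s)$ the integrand is at least $1-e^{-|b-s|}$, because $\log\sigma'$ is 1-Lipschitz. So (10) gives domination, with $\mu\in\{0,1\}$ covered by continuity.

Under the extra assumption, $\nu$ is supported where $\min(\tau,1-\tau)\ge e^{-2}\tau_0$. This gives the Lipschitz bound. ∎

**Lemma 3 (Realization).** *There is an absolute $B_0>0$ such that for every $\delta,\rho>0$ there are $\eta>0$ and $n_0$ with the following property. Let $g$ be continuous with $g(0)=0$, and let $U\le B_0$ dominate $g$. There are a function $V_U$ depending only on $U$, and a finitely supported distribution with $d=4$ and $\Pr(t\ne y)\le\delta$, such that*
$$\Pr\Big(\sup_\lambda|G_S-g|\le\delta\ \text{ and }\ \sup_\lambda|V-V_U|\le\delta\Big)\ge1-\delta.$$
*This holds for every $n\ge n_0$ for which $g$ and $U$ vary by at most $\eta$ on intervals of length $n^{-1/4}$.*

*Proof.* Let $\mathsf H$ be the binary entropy and $\mathbf 1=(1,1)$. For pairs of probabilities define
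$$\Phi(p)=\tfrac12\sum_{j=1}^2\mathsf H(p_j),\qquad r(p)=\tfrac12\sum_{j=1}^2(1-p_j)^2,\qquad D(q,p)=\tfrac12\sum_{j=1}^2\mathrm{KL}(q_j\|p_j).$$
The cross-entropy $X(q,p)=\Phi(q)+D(q,p)$ is affine in $q$.

*Step 1: a path with prescribed entropy and risk.* At $p^\circ=(2/3,3/4)$ the gradients of $\Phi$ and $r$ are proportional to $(\log2,\log3)$ and $(1/3,1/4)$, which are independent. Write $\Phi^\circ$ and $r^\circ$ for the values there. Both coordinates exceed $1/2$, so $X(\mathbf 1,p^\circ)<\Phi^\circ$.

The inverse function theorem gives absolute constants $a\in(0,1)$ and $A\ge1$, and a map $P:[-a,a]^2\to(0,1)^2$, such that
$$\Phi(P(v,\gamma))=\Phi^\circ+v,\qquad r(P(v,\gamma))=r^\circ-\gamma,$$
$$X(\mathbf 1,P(\zeta))\le\Phi^\circ,\qquad D(P(\zeta),P(\zeta'))\le A\|\zeta-\zeta'\|^2.$$

Domination at $\lambda=1/2$ gives $|g|\le2\sqrt{2B_0}$. Choose $B_0$ so that this is at most $a$ and $2AB_0\le\min\{a,1/(4A)\}$.

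Put $W=2AU$ and $v=W-AW^2$. The map $x\mapsto x-Ax^2$ has slope in $[1/2,1]$ on the range of $W$. Hence $v$ is concave with values in $[0,a]$, and
$$\begin{aligned}B_v(\mu,\lambda)&=(1-2AW(\lambda))B_W(\mu,\lambda)+A(W(\mu)-W(\lambda))^2\\&\ge A(g(\mu)-g(\lambda))^2+A(v(\mu)-v(\lambda))^2.\end{aligned}$$

Set $V_U=\Phi^\circ+v$ and $p(\lambda)=P(v(\lambda),g(\lambda))$. Then $D(p(\mu),p(\lambda))\le B_v(\mu,\lambda)$. Equivalently, every point $(\mu,q)=(\mu,p(\mu))$ satisfies
$$X(q,p(\lambda))\le V_U(\lambda)+v'(\lambda)(\mu-\lambda).$$
The points $(0,\mathbf 1)$ and $(1,\mathbf 1)$ satisfy it too, since the right side is at least $\Phi^\circ$.

Let $\mathcal P$ be the convex hull of all these points. Both sides are affine in $(\mu,q)$, so
$$\Phi(q)+D(q,p(\lambda))\le V_U(\lambda)\qquad\text{whenever }(\lambda,q)\in\mathcal P.\tag{11}$$
For $\lambda\in\{0,1\}$, such a $q$ is a mixture of $p(\lambda)$ and $\mathbf 1$, and (11) holds directly.

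*Step 2: the distribution.* Let $\eta\le1/4$. Since $v$ is concave with values in $[0,1]$, we can choose at most $C/\eta$ knots, including 0 and 1, between which it varies by at most $\eta$. List the points $(\lambda,p(\lambda))$ at the knots, together with $(0,\mathbf 1)$ and $(1,\mathbf 1)$, as $(\lambda_k,q_k)$ for $k=1,\dots,m$. Put $\kappa=\eta/(2m)$. There are two kinds of atoms.

- Two *main* atoms have mass $(1-\eta)/2$ each, inputs $\frac{2\kappa}{1-\eta}(0,0,e_j)$ for $j=1,2$, and $y=t=1$.
- The $m$ *rare* atoms have mass $\eta/m$ each and inputs $-\frac12(1,\lambda_k,q_k)$. The atom for $(0,\mathbf 1)$ has $(y,t)=(1,0)$. The atom for $(1,\mathbf 1)$ has $(y,t)=(0,1)$. All others have $y=t=0$.

All inputs lie in the unit ball of $\mathbb R^4$. Index the atoms by $b$, with masses $\pi_b$. Consider predictions $\mathbf p$ equal to $q$ on the main atoms and to $\alpha_k$ on the rare ones. Direct computation gives
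$$\sum_b\pi_b(\mathbf p_b-z_b^\lambda)x_b=\kappa\Big\{(1,\lambda,q)-\sum_k\alpha_k(1,\lambda_k,q_k)\Big\}.\tag{12}$$

*Step 3: the fit follows the path.* Let $\hat\pi_b$ be the sample frequencies. Work on the event that $|\hat\pi_b/\pi_b-1|\le n^{-1/3}$ for all $b$. Its probability is $1-o(1)$ by Chebyshev's inequality. Here and below, the rates in $n$ depend only on $\eta$ and $\rho$.

We have $\ell(u,z)=\max_{p\in[0,1]}\{\mathsf H(p)+(p-z)u\}$. By duality, the fitted probabilities $\hat{\mathbf p}$ maximize
$$\mathcal D(\mathbf p)=\sum_b\hat\pi_b\mathsf H(\mathbf p_b)-\frac n{2\rho}\Big\|\sum_b\hat\pi_b(\mathbf p_b-z_b^\lambda)x_b\Big\|^2$$
over the unit cube, and the maximum is $V(\lambda)$. Let $\hat q$ be the main part of $\hat{\mathbf p}$.

Since $V(\lambda)\ge0$, the norm above is $O(n^{-1/2})$ at $\hat{\mathbf p}$. So (12) is $O(n^{-1/3})$ there. After normalizing the $\alpha_k$ to sum to one, we obtain, for large $n$, a point $(\lambda',q')\in\mathcal P$ within $n^{-1/4}$ of $(\lambda,\hat q)$.

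For a lower bound on $V(\lambda)$, interpolate between the two knots adjacent to $\lambda$. This gives predictions $\mathbf p^*$ at which (12) vanishes. By concavity of $\Phi$, their main part satisfies $\Phi(q^*)\ge V_U(\lambda)-\eta$. Define
$$\tilde{\mathbf p}_b=z_b^\lambda+(1-n^{-1/3})\frac{\pi_b}{\hat\pi_b}(\mathbf p_b^*-z_b^\lambda).$$
This vector lies in the cube, is within $o(1)$ of $\mathbf p^*$, and makes the norm in $\mathcal D$ vanish. Therefore
$$(1-\eta)(V_U(\lambda)-\eta)-o(1)\le V(\lambda)\le(1-\eta)\Phi(q')+\eta\log2+o(1).$$

The assumption on $U$ gives $|V_U(\lambda')-V_U(\lambda)|\le C\eta$. Combining the last display with (11) at $(\lambda',q')$ yields, for large $n$,
$$D(q',p(\lambda'))\le C\eta,\qquad|V(\lambda)-V_U(\lambda)|\le C\eta.$$
By Pinsker's inequality, $\|\hat q-p(\lambda')\|\le C\sqrt\eta$. The rare atoms have total mass $\eta$, and $|g(\lambda')-g(\lambda)|\le\eta$. Hence
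$$|\mathcal R(f_\lambda)-r^\circ+g(\lambda)|\le C\sqrt\eta$$
for all $\lambda$ simultaneously. Taking $\eta$ small enough in terms of $\delta$ finishes the proof. ∎

*Proof of Theorem 2.* Choose $c$ so that Lemma 2 gives $U\le B_0$. Both $g$ and $U$ are uniformly continuous, so Lemma 3 applies for all large $n$. Since $|G_S|,|g|\le1$, it gives $\sup|G-g|\le3\delta$. Replace $\delta$ by $\delta/3$. ∎

### A.4 Theorem 3

We construct $m$ tents $g_1,\dots,g_m$ of height $3\varepsilon$ on disjoint open windows.

For (i), take tents that are symmetric and piecewise linear in log-odds, of log-odds width $C_1\varepsilon^2$, inside $[n^{-1/5},1/2]$. Then $\|g_j\|^2=36/C_1+18\varepsilon^2$. For a large absolute $C_1$ and small $\varepsilon$, Lemma 2 gives $U_j\le B_0$. There is room for $m\ge c\varepsilon^{-2}\log n$ windows. Both $g_j$ and $U_j$ have Lipschitz constant $O(n^{1/5})$ for fixed $\varepsilon$. So the condition on intervals of length $n^{-1/4}$ holds for large $n$.

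For (ii), take tents of slope $\sqrt{B_0}$ in $\lambda$, so that $m\ge c/\varepsilon$. The single function $U=B_0\lambda(1-\lambda)$ dominates all of them.

Apply Lemma 3 with $\delta=\min\{\xi,\varepsilon/5\}$. On its event, the adversary may answer every query outside the window by $0$, or in case (ii) by $(0,V_U(\lambda))$. These answers do not depend on $j$.

Choose $j$ uniformly. A run against these answers names at most $k+1$ weights, counting its output. It meets window $j$ with probability at most $(k+1)/m$. Averaging over $j$,
$$\mathbb E\,G_S(\hat\lambda)\le2\delta+3\varepsilon\,\frac{k+1}m,\qquad\text{while}\qquad\max G\ge3\varepsilon-3\delta.$$
Regret at most $\varepsilon$ therefore forces $k+1\ge m/3$. ∎

### A.5 Theorem 4

We reduce from 3-SAT with $m$ variables.

**A circuit.** For real inputs $b$ and $q$, define $s_1=2q-b$ and $s_{i+1}=2|s_i|-b$. Give variable $i$ the value $s_i$ and its negation the value $-s_i$. Let $F$ be the minimum, over the clauses, of the largest value of a literal in the clause. Put
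$$O(b,q)=\max\{0,\,2^{m+4}\min(q,F)\}.$$
If $O>0$, then $q>0$ and the signs of the $s_i$ satisfy the formula.

Conversely, given satisfying signs $\chi_i$ and $b>0$, set $s_m=\chi_mb/2$ and $s_i=\chi_i(s_{i+1}+b)/2$. Backward induction gives $2^{-(m-i+1)}\le|s_i|/b\le1-2^{-(m-i+1)}$. So there is a ratio $q/b\in[2^{-m-1},1]$ at which $O\ge8b$.

Absolute values, maxima and minima are linear combinations of their arguments and of one gate $\max(0,\cdot)$. Thus $O$ is the last coordinate of a circuit
$$\theta_1=b,\qquad\theta_2=q,\qquad\theta_j=\max(0,c_j^\top\theta)\quad(3\le j\le k),$$
where $c_j$ is an integer vector supported on the coordinates before $j$. Let $A\ge2$ be an integer bound on $\sum_j\|c_j\|_1$. Both $k$ and $\log A$ are polynomial in the size of the formula.

Put $\zeta=(2A)^{-k}/6000$. If the inputs are perturbed by at most $6\zeta$ and each gate by at most $\zeta$, the output changes by at most $6\zeta(2A)^k=10^{-3}$.

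**The distribution.** Take an integer $n\ge1500k\log(3000k)$ of polynomial size, and set
$$\beta_j=\zeta(32nA)^{-j},\qquad\omega=\frac{\beta_k}{32n},\qquad\rho=\frac{\omega^2}{2n},\qquad M=\frac{32n}{\beta_k\zeta^2}.$$
The following *circuit atoms* share mass $1/500$ equally:

- $e_1$ with $(y,t)=(1,\frac12)$, and $e_2$ with $(y,t)=(0,1)$;
- for each $3\le j\le k$, the inputs $-Me_j$, $M(c_j-e_j)$ and $\beta_je_j$, all with $y=t=0$.

The remaining mass is shared equally by the *output atoms* $e_k+e_{k+r}$ for $r=1,\dots,100n$, which have $y=t=1$.

All numbers have polynomial bit length. Dividing the inputs by an integer $Z$ and $\rho$ by $Z^2$ leaves the predictions unchanged, so the inputs can be put in the unit ball. With probability at least $0.999$ the sample contains every circuit atom. Fix such a sample and any $\lambda$, and let $\theta=\theta_\lambda$.

**The output atoms exert almost no force.** From $J_\lambda(\theta)\le\log2$ we get $\rho\|\theta\|\le\omega$. Stationarity in coordinate $k+r$ then bounds the total residual of the sampled copies of output atom $r$ by $\omega$. So sampled output atoms have squared error at most $\omega^2$. Together they contribute at most $n\omega$ to the gradient of $nJ_\lambda$ in coordinate $k$.

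An unsampled output atom has $\theta_{k+r}=0$, so its prediction is $\sigma(\theta_k)$.

**The fit evaluates the circuit.** Let $N_{j1},N_{j2},N_{j3}\in[1,n]$ be the counts of the three atoms of gate $j$. Put
$$F_j=N_{j1}M\sigma(-M\theta_j),\qquad F_j'=N_{j2}M\sigma\big(M(c_j^\top\theta-\theta_j)\big).$$
Stationarity in coordinate $j$ reads
$$F_j+F_j'=N_{j3}\beta_j\sigma(\beta_j\theta_j)+E_j,\qquad|E_j|\le A\max_{l>j}F_l'+2n\omega,$$
where an empty maximum is zero. Backward induction from $j=k$ gives $|E_j|\le\beta_j/8$ and $F_j+F_j'\le2n\beta_j$.

Since $2n\beta_j\le1/2$, the sigmoids in $F_j$ and $F_j'$ are at most $1/2$. Hence $\gamma_j=\theta_j-\max(0,c_j^\top\theta)$ is nonnegative. In particular $\theta_j\ge0$, so
$$\beta_j/4\le F_j+F_j'\le2nMe^{-M\gamma_j}.$$
If $\gamma_j>\zeta$, the right side is at most $4n/(M\zeta^2)=\beta_k/8$, a contradiction. So every gate is computed to within $\zeta$.

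For $j=1,2$, stationarity gives $|\sigma(\theta_j)-z_j^\lambda|\le2nA\beta_3+\omega\le\zeta$, where $z_1^\lambda=1-\lambda/2$ and $z_2^\lambda=\lambda$. At $\lambda=0$ this forces $\theta_2<0$, and so $0\le\theta_k\le10^{-3}$.

**The two cases.** If the formula is unsatisfiable, then $O$ vanishes identically and $0\le\theta_k\le10^{-3}$ for every $\lambda$. Allowing for the mass of the circuit atoms, $|G_S|\le0.004$. Hence $G\le0.005$.

Suppose the formula is satisfiable. For $\lambda\in[1/2,2/3]$, the coordinates $\theta_1$ and $\theta_2$ are within $6\zeta$ of
$$b=\log\frac{2-\lambda}\lambda\ge\log2,\qquad q=\log\frac\lambda{1-\lambda}.$$
On this interval $q/b$ increases continuously from 0 to 1. So at some $\lambda$ that does not depend on the sample, $O(b,q)\ge8\log2$ and $\theta_k\ge5$.

At least 99% of the output atoms are unsampled. Their squared error falls from at least $0.249$ to at most $10^{-4}$. Thus $G_S(\lambda)\ge0.24$ and $G(\lambda)\ge0.23$.

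For the statement about $G_S$, supply any sample of size $n$ that contains every circuit atom. ∎

**Remark 1 (Dependence on the penalty).** Take the formula whose only clause is variable $m$. As a function of $q/b\in[0,1]$, the ratio $s_m/b$ has $2^{m-1}$ monotone pieces, each passing through $\pm1/2$. By the estimates above, each piece contains a swing of $G$ of size at least $1/5$. So $\|G\|^2\ge2^{m-1}/25$, and no bound in Theorem 1 can hold uniformly in $\rho$.

### A.6 Proposition 2 and Theorem 5

Weights outside $[\sigma(-L),\sigma(L)]$ are within $\varepsilon/n$ of 0 or 1. Replacing such a weight by that endpoint changes $G_S$ by at most $\varepsilon/(2\rho)$. It remains to treat weights inside this range.

*Proof of Proposition 2.* Each such weight is within $\varepsilon^2$ of a grid point in log-odds. By Cauchy–Schwarz, the two values of $G_S$ differ by at most $\varepsilon\big(\int\lambda(1-\lambda)G_S'^2\big)^{1/2}$. Take expectations and apply Theorem 1. ∎

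*Proof of Theorem 5.* Taylor's formula gives
$$\Gamma(I)=h^2+\int\big(h-\mathrm{dist}(\tau,I)\big)_+\big(-V''(\tau)\big)\,d\tau.\tag{13}$$
This has two consequences. First,
$$B_V(a,\lambda)+(a-\lambda)^2\le\Gamma(I)\qquad\text{for }\lambda\in I=[a,b].\tag{14}$$
Second, each half $I'$ of a split interval has length at most $2h/3$, because $\log\sigma'$ is 1-Lipschitz. Comparing the integrands in (13) gives $\Gamma(I')\le\frac23\Gamma(I)$.

*The number of fits.* At depth $j$ an interval has log-odds length $s=2^{-j-1}$, and $h=a(1-b)(e^s-1)\le0.65\,a(1-b)$. On $[a-h,b+h]$ we therefore have $\tau\ge0.35a$ and $1-\tau\ge0.35(1-b)$, so $h\le Cs\,\tau(1-\tau)$.

It follows that these enlarged intervals have log-odds length at most $Cs$, and hence bounded overlap. By (13) and (4), the sum of $\Gamma$ over all intervals of depth $j$ is at most $C2^{-j}$.

The number of splits at depth $j$ is thus at most $\min\{4L2^j,\ C2^{-j}\varepsilon^{-2}\}$. Summing over $j$ gives $C\sqrt L/\varepsilon$. Each examined interval needs four fits, and $L\le C\log n$.

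*The guarantee.* Let $\lambda^*$ maximize $G$. Fix a chain $I_0\supset I_1\supset\cdots$ of the possible intervals containing $\lambda^*$, with left endpoints $a_j$. Let $j(S)$ be the first index with $\Gamma(I_j)\le\varepsilon^2$, so that $a_{j(S)}\in\Lambda(S)$.

Draw $N=n+1$ samples, and let $S^{-i}$ omit the $i$th. Write $q_i(\lambda)$ for the prediction at $x_i$ of the fit to $S^{-i}$. By exchangeability,
$$\mathbb E\big|G_S(\lambda^*)-G_S(a_{j(S)})\big|\le\frac2N\,\mathbb E\sum_i\big|q_i(\lambda^*)-q_i(a_{j(S^{-i})})\big|.$$
Superscripts $+$ and $-i$ will refer to the full sample and to $S^{-i}$. Let $j_0$ be the first index with $\Gamma^+(I_{j_0})\le2\varepsilon^2$. By Lemma 1, (1), (14) and the geometric decay of $\Gamma^+$,
$$\frac1N\sum_i\sum_{j\ge j_0}\big(q_i(\lambda^*)-q_i(a_j)\big)^2\le C_\rho\sum_{j\ge j_0}\Gamma^+(I_j)\le C_\rho\varepsilon^2.$$
So the indices $i$ with $j(S^{-i})\ge j_0$ contribute at most $C_\rho\varepsilon$.

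For any other $i$, the interval $I=I_{j_0-1}=[a,b]$ has $\Gamma^+(I)-\Gamma^{-i}(I)>\varepsilon^2$. Put $D_i=NV^+-nV^{-i}$. Losses are nonnegative and 1-Lipschitz, and a deletion moves the coefficients by at most $1/\rho$. Therefore
$$0\le D_i(\lambda)\le\ell(x_i^\top\theta_\lambda^+,z_i^\lambda)+1/\rho,\qquad\frac1N\sum_iD_i(\lambda)\le\log2+1/\rho.$$
Since $\Gamma^+(I)\ge h^2$, we obtain
$$n\varepsilon^2<N(\Gamma^+(I)-h^2)-n(\Gamma^{-i}(I)-h^2)\le D_i(a)+D_i(b).$$
By Markov's inequality, the fraction of such indices is at most $C_\rho/(n\varepsilon^2)\le C_\rho\varepsilon$. Each of their terms is at most 1, which completes the proof. ∎

## B EXTENSIONS

For $K\ge2$ classes, let $y$ and $t$ be probability vectors and let $f_\lambda(x)=\mathrm{softmax}(\Theta_\lambda^\top x)$. Train with cross-entropy and the penalty $\frac\rho2\|\Theta\|_F^2$, and score by $\mathbb E\|y_0-f(x_0)\|^2$. Proposition 1 holds with the same proof and $0\le V\le\log K$.

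**Proposition 3 (Softmax students).** *There are absolute constants $C_0$ and $C$ such that, if $\rho\ge C_0\sqrt K$, then (3) holds in Euclidean norm with constant $C$, and $\|G\|^2\le C\log K$.*

*Proof.* It suffices to prove Lemma 1 for probability vectors, since the rest of A.2 is unchanged up to constants.

Let $X_l$ be the map $\Theta\mapsto\Theta^\top x_l$. Define $\Delta_i$ and $q_i$ as in (5), with softmax in place of $\sigma$, $u_l=\log p_l$ and $\Delta_{il}=X_l\Delta_i$. Let $W_l=\mathrm{diag}(p_l)-p_lp_l^\top$, and let $\tilde W_{il}$ be the same matrix at the logits $u_l+\Delta_{il}$. Write $\|a\|_l^2=a^\top W_la$.

Pairing (5) with $\Delta_i$ gives $\|\Delta_i\|\le\sqrt2/\rho$. All class probabilities along the segment from $u_l$ to $u_l+\Delta_{il}$ are therefore within a constant factor of each other, and so are the corresponding variances. The same pairing then gives $\sum_{l\ne i}\|\Delta_{il}\|_l^2\le C/\rho$. The derivative of a covariance along this segment is a third central moment, so
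$$|b^\top(\tilde W_{il}-W_l)b'|\le C\,\|b\|\,\|b'\|_l\,\|\Delta_{il}\|_l.\tag{15}$$

Move each $\sqrt{p_l}$ along a great circle at constant speed, and each $z_l$ linearly. As in (9), $\|\dot u_l\|_l^2\le\pi^2\mathrm{KL}(p_l'\|p_l)$. Let $a_i$ be a unit vector along $\dot q_i$, and put
$$H_i=\rho I+\sum_{l\ne i}X_l^\top\tilde W_{il}X_l,\qquad v_i=H_i^{-1}X_i^\top\tilde W_{ii}a_i,\qquad v_{il}=X_lv_i.$$
Then $\|v_i\|\le1/\rho$. Differentiate (5), pair with $v_i$, and apply (15) and Cauchy–Schwarz:
$$\|\dot q_i\|^2\le C\|\dot u_i\|_i^2+C\|\dot z_i\|^2+\frac C\rho\sum_l\|v_{il}\|^2\|\dot u_l\|_l^2.\tag{16}$$

It remains to bound $Q=\max_j\sum_i\|v_{ij}\|^2$. Let $H=\rho I+\sum_lX_l^\top W_lX_l$, so that
$$Hv_i=X_i^\top(\tilde W_{ii}a_i+W_iv_{ii})+\sum_{l\ne i}X_l^\top(W_l-\tilde W_{il})v_{il}.$$
Fix $j$ and a class $r$, and set $k_l=X_lH^{-1}X_j^\top e_r$. As in (6), $\sum_l\|k_l\|_l^2\le1/\rho$. Pairing the last display with $H^{-1}X_j^\top e_r$ and using (15) gives
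$$(e_r^\top v_{ij})^2\le C\|k_i\|_i^2+\frac C\rho\sum_l\|k_l\|_l^2\|v_{il}\|^2.$$
Summing over $i$ and $r$ yields $Q\le CK/\rho+CKQ/\rho^2$. For $C_0$ large enough the last term is at most $Q/2$, so $Q/\rho\le C$. Summing (16) over $i$ and integrating along the path proves the lemma. ∎
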